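# Amplifying Provably Hard Representative Selection via Weak Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representative Selection for Learning* (RSL) asks which $k$ points of a dataset should be labeled. Kazemi et al. reduced densest $k$-subgraph to RSL on their Fit-or-Not (FoN) problem, and observed that a homophilous graph between the data points can make FoN easy. We ask what the graph does when it is too weak to reveal the classes by itself, and show that it acts as an amplifier. Suppose each feature is active in $d$ data points and the graph has signal-to-noise ratio $1/d\ll\lambda<1$. If the representatives achieve normalized accuracy well above $1/(\lambda d)$ without the graph, a polynomial-time learner uses the graph to raise it to nearly $1$. If no $k$ representatives come near this value, we prove that low-degree polynomials fail. For Gaussian edge weights, so does every pipeline that selects and trains with a limited number of graph convolutions. Consequently, for these two classes of learners, weak homophily makes selection *harder*: it becomes hard to beat chance even when the best representatives give almost perfect predictions.

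## 1 Introduction

Labels are expensive, so it matters which data points receive them. Kazemi et al. (2023) study this choice on FoN, where every data point has two active features and its label says whether their hidden types agree. Choosing representatives for FoN is as hard as approximating the densest $k$-subgraph. They then introduce GFoN, which adds a random homophilous graph between the data points, and solve it empirically with a graph neural network (GNN). They leave open how hardness depends on the level of homophily.

The graph in their experiment is strong. Its signal-to-noise ratio is more than ten times the Kesten–Stigum threshold, above which a graph can be clustered without any features. Below that threshold the graph is useless alone, and a small budget leaves the features almost useless too. This suggests a question: *can the two succeed together, and if so, does it still matter which points are labeled?*

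We answer it for every dataset in which all features are used equally often. For a learner with unlimited time, selection is irrelevant, because one random label suffices. For the efficient learners we study, the outcome is decided by the same objective that made FoN hard. Representatives that determine much more than a $1/(\lambda d)$ fraction of the labels lead to almost all the rest, while a budget that cannot approach this fraction leads to almost nothing.

We contribute: 1) the threshold $1/(\lambda d)$, through an algorithm and a low-degree lower bound that match up to constant factors, 2) a tradeoff showing how much running time can replace the labels, 3) the same threshold for adaptive GNN pipelines under Gaussian edge weights, and 4) an all-or-nothing hardness result that cannot hold without the graph.

## 2 Related Work

**Block models with side information:** Weak recovery above the Kesten–Stigum threshold is due to Massoulié (2014) and Mossel et al. (2018). Randomly revealed labels are studied by Kanade et al. (2016) and by Zhang et al. (2014), who predict jumps in accuracy using the cavity method. Structured priors can lower the threshold (Aubin et al., 2019; Duranthon & Zdeborová, 2023). These works use independent labels or random designs. Our design is worst-case, and the threshold is the value of a hard optimization problem on it.

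**Low-degree estimation:** We use the framework of Schramm & Wein (2022). Sharp results are known for block models, spiked matrices and tensors with independent latent coordinates (Sohn & Wein, 2025; Fu & Sohn, 2026; Fu et al., 2026). They do not cover labels tied together by an arbitrary graph, with a chosen subset revealed. Our comparison with an erasure model is a bounded-degree form of information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020).

**Algorithms:** Our upper bounds adapt the Grothendieck argument of Guédon & Vershynin (2016), path averaging (Abbe et al., 2018), and Kikuchi matrices (Wein et al., 2019). The main new work is in the lower bounds.

**Matrix–vector queries:** We borrow the Gaussian conditioning step of Simchowitz et al. (2018), whose bound for a single spike is logarithmic in the dimension. Celentano et al. (2020) treat a constant number of first-order steps. Our bound allows polynomially many products and adaptive label queries. Its moment inequality is in the spirit of Latała (1999) and uses the decomposition of Bauerschmidt & Bodineau (2019).

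## 3 Notation & Problem Definition

We view a FoN dataset as a simple graph $F$, the *feature graph*. Its $n$ vertices are the features and its $m\ge2$ edges are the data points. Its maximum degree is $d$, and $|F[H]|$ counts the edges inside a vertex set $H$.

**Definition 1 (GFoN; Kazemi et al., 2023).** The hidden types $\sigma\in\{\pm1\}^n$ are uniform, and the point $e=ij$ has label $y_e=\sigma_i\sigma_j$. Each pair of points $e,f$ is joined independently, with probability $p$ if $y_e=y_f$ and $p'$ otherwise. The resulting adjacency matrix is $A$. The learner sees $F$, $A$ and the labels of a set $S$ of representatives. The normalized accuracy of a prediction $\hat y\in\{\pm1\}^m$ is $\overline{\mathrm{Acc}}=\mathbb E\langle\hat y,y\rangle/m$.

We take $0\le p'<p\le1/2$ and measure homophily by
$$\lambda=\frac{m(p-p')^2}{\big(\sqrt{p(1-p)}+\sqrt{p'(1-p')}\big)^2}.$$
When $mp\to\infty$, the Kesten–Stigum threshold corresponds to $\lambda=1$. Throughout, $\lambda\le\lambda_0$ for an arbitrary fixed $\lambda_0<1$, and $c,C$ are positive constants depending only on $\lambda_0$.

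Let $K(S)$ be the set of points whose two features are connected by a path in $S$. Multiplying along the path determines their labels. Any other label is independent of $y|_S$, as one sees by flipping the types in a component of $S$. The optimal normalized accuracy *without* the graph is therefore
$$u(S)=|K(S)|/m,\qquad u_k=\max_{|S|\le k}u(S).$$

**Definition 2 (Low-degree learners).** For a fixed $S$, let
$$\mathrm{Fit}_D(S)=1-\min_\varphi\tfrac1m\,\mathbb E\|\varphi-y\|^2=\frac1m\sum_e\sup_{\varphi_e}\frac{(\mathbb E\,\varphi_ey_e)^2}{\mathbb E\,\varphi_e^2}.$$
Each $\varphi_e$ is a polynomial of degree at most $D$ in the entries of $A$, whose coefficients are arbitrary functions of $y|_S$.

Thus $\mathrm{Fit}_0(S)=u(S)$, and every learner satisfies $\overline{\mathrm{Acc}}\le\sqrt{\mathrm{Fit}_\infty(S)}$.

## 4 Theoretical Findings: An Amplification Threshold for GFoN

We first show that a small accuracy on FoN can be amplified.

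**Theorem 1.** *Let $\rho=n/(\lambda m\,u(S))$. A polynomial-time learner achieves $\overline{\mathrm{Acc}}\ge1-C\sqrt\rho$. Moreover, $\mathrm{Fit}_L(S)\ge1-10\sqrt{\rho L}$ for $L=2\lceil\log_2n\rceil$.*

**Proof Sketch (full proof in Appendix A.1).** *One graph convolution of the labels in $K(S)$ gives a very noisy label for every point. These labels are independent, and only $n$ types underlie them, so a semidefinite program removes the noise.*

For the converse, let $H$ be the set of features active in $S$. Form $H^+$ as the union of $H$ and the $|H|$ features with the most neighbors in $H$, and put $\hat u(S)=|F[H^+]|/m$. This quantity is efficiently computable, and $\hat u(S)\le17u_{|S|}$ by Lemma 1. The following is our main lower bound.

**Theorem 2.** *Let $D'=\min(D,n)$. If $\lambda d\,\hat u(S)\le c$ and $\lambda d^2D'\le cm$, then*
$$\mathrm{Fit}_D(S)\le C\big(\hat u(S)+\lambda dD'/m\big).$$

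**Proof Sketch (full proof in Appendix A.2).** *The error of a multilinear polynomial depends on only two moments of each entry of $A$. We match these moments by a model that reveals a few exact relations $y_ey_f$. There, a label is predictable only if at most $D$ relations imply it. Such implications are made of paths and cycles of $F$, and we count them by a branching recursion that converges under the two hypotheses.*

**Corollary 1.** *Let $F$ be any $d$-regular graph.*

- *If $u_k\ge C/(\varepsilon^2\lambda d)$, some $k$ representatives allow $\overline{\mathrm{Acc}}\ge1-\varepsilon$ in polynomial time.*
- *If $u_k\le c/(\lambda d)$, every set of $k$ representatives has $\mathrm{Fit}_D\le C/(\lambda d)$ for all $D\le cn/(\lambda d)$.*

The corollary follows by substituting $m=nd/2$. The critical budget depends on the structure of $F$. For constant $\lambda$, it has order $n/d$ on disjoint cliques with $d\le\sqrt n$, but order $n/\sqrt d$ on Ramanujan graphs, by the expander mixing lemma. Without $A$, both need order $n$ labels.

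When $\lambda d\le c$, Theorem 2 applies with $D=\infty$ and constrains all learners. When $\lambda d$ is large, the obstacle is computational, and the next result shows that $n/(\lambda d)$ is the right scale for it.

**Theorem 3.** *Let $F$ be $d$-regular, and label one uniformly random point. Exhaustive search achieves $\overline{\mathrm{Acc}}\ge1-C/\sqrt{\lambda d}$. For $1\le\ell\le n/2$, time $n^{O(\ell)}$ suffices for $\overline{\mathrm{Acc}}\ge1-C\sqrt{n\log n/(\lambda d\ell)}$.*

The proof is in Appendix A.3.

## 5 Selection in Presence of Graph Convolutions

Theorem 2 fixes $S$ before the graph is drawn. The RS-GNN method of Kazemi et al. instead uses the graph to select. With a graph convolutional encoder, it accesses $A$ only through matrix–vector products, including in backpropagation. We can analyze all such methods once the standardized entries of $A$ are replaced by Gaussians.

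**Definition 3 (Pipelines).** Let $Z=\sqrt{\lambda/m}\,yy^\top+W$. Here $W$ is symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. A *$(k,T)$-pipeline* knows $F$, requests $k$ labels and $T\ge1$ products $Zv$, and outputs $\hat y$. Its requests may be adaptive and interleaved, and its computation is unlimited.

**Theorem 4.** *Let $n\to\infty$ with $d\ge\log n$, and put $b=k+T\lceil\log m\rceil$. If $u_b\to0$ and $\lambda d\,u_b\to0$, then every $(k,T)$-pipeline has $\overline{\mathrm{Acc}}\to0$.*

**Proof Sketch (full proof in Appendix A.4).** *We simulate the interaction from one faint Gaussian observation of $y$ and $O(b)$ bits of advice. The simulation lasts as long as the queries have small overlap with $y$. A moment inequality shows that the advice adds only $O(\sqrt{mu_b})$ to this overlap, so the simulation never stops.*

The accuracy bound of Theorem 1 holds in this model with $T=1$. On regular feature graphs, one convolution and $k/\log m$ convolutions therefore have the same threshold, since $u_{O(k)}=O(u_k)$ by Lemma 1.

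## 6 Hardness Results for GFoN

Almost-ETH states that, for every $\gamma>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{N^{1-\gamma}})$. Manurangsi (2026) introduces it in place of ETH, which that paper reports to have been refuted.

Fix $\lambda,\varepsilon\in(0,1)$. Call $(F,k)$ *solvable* if, for some $k$ representatives, both lower bounds in Theorem 1 are at least $1-\varepsilon$.

**Theorem 5.** *Allow the enlarged budget $k'=k\,2^{(\log n)^{1-\varepsilon}}$.*

*(a) Under Almost-ETH, no polynomial-time algorithm maps every solvable $(F,k)$ to at most $k'$ representatives with $\mathrm{Fit}_{n^{0.4}}\ge\varepsilon$.*

*(b) Under Almost-ETH for randomized algorithms, no polynomial-time $(k',n^{0.4})$-pipeline has $\overline{\mathrm{Acc}}\ge\varepsilon$ on every solvable instance.*

**Proof Sketch (full proof in Appendix A.5).** *We blow up and pad a densest subgraph instance so that its two possible values of $u_k$ lie on opposite sides of $1/(\lambda d)$.*

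Such a gap is impossible without the graph. Suppose $|S^*|=k$ and $u(S^*)\ge1-\varepsilon$, and draw $t+1$ independent uniform points. Those not determined by the others form a forest, so at most $k$ of them lie in $K(S^*)$. By exchangeability, $t$ random points have expected normalized accuracy at least $1-\varepsilon-k/(t+1)$. So random selection with $k/\varepsilon$ labels is nearly optimal on such FoN instances. Weak homophily raises the optimum on other instances, and efficient selection cannot follow it.

## 7 Conclusion

A weakly homophilous graph can reduce the number of labels by a polynomial factor. For low-degree learners and convolutional pipelines, the saving occurs when the graph-free objective passes order $1/(\lambda d)$. The densest subgraph problem behind FoN then decides between almost perfect prediction and chance.

## A Proofs of the Theorems

Write $\bar p=(p+p')/2$, $\delta=(p-p')/2$ and $p_{ef}=\bar p+\delta y_ey_f$. Since $p\le1/2$ and $\delta\le p/2$,
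$$p/\delta^2\le8m/\lambda,\qquad1/\delta\le4m/\lambda.\tag{1}$$
We use the matrix Bernstein inequality (Tropp, 2015). If $N$ is a sum of independent centered symmetric $r\times r$ matrices of norm at most $\beta$, and $\|\mathbb EN^2\|\le V$, then
$$\mathbb E\|N\|\le\sqrt{2V\ln(2r)}+\beta\ln(2r)/3.\tag{2}$$
Applied to diagonal matrices, it bounds the maximum of $r$ scalar sums.

**Lemma 1.** *Every vertex set $H$ satisfies $|F[H]|\le mu_k\big(1+|H|(|H|-1)/k^2\big)$.*

*Proof.* If $|H|\le k+1$, a spanning forest of $F[H]$ has at most $k$ edges and determines all of $F[H]$. For larger $H$, average over its subsets of size $k+1$. ∎

### A.1 Proof of Theorem 1

Let $K=K(S)$. Put $w_e=y_e$ for $e\in K$, and otherwise
$$w_e=\frac1{\delta|K|}\sum_{f\in K}(A_{ef}-\bar p)\,y_f.$$
Given $\sigma$, the errors $\xi_e=w_e-y_e$ are independent and centered. By (1), each has variance at most $\nu=8\rho m/n$ and is a sum of independent terms bounded by $4\rho m/n$.

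Let $\hat X$ maximize $\sum_{ij\in F}w_{ij}X_{ij}$, to additive error $m\rho$, over positive semidefinite $X$ with unit diagonal. Since $\sigma\sigma^\top$ is feasible,
$$\sum_ey_e\hat X_e\ge m-m\rho-2\sup_X\Big|\sum_e\xi_eX_e\Big|.$$
By Grothendieck's inequality, the supremum is at most twice the maximum of $\sum_{ij\in F,\,i<j}\xi_{ij}a_ia'_j$ over $a,a'\in\{\pm1\}^n$. By (2), its expectation is at most $Cm(\sqrt\rho+\rho)$. Predicting a random sign of mean $\hat X_e$ proves the first claim, which is trivial for $\rho>1$. In Definition 3, the product of $Z$ with $y1_K$ gives independent Gaussian errors of variance $\rho m/n$, and the Gaussian maximal inequality replaces (2).

For the second claim, let $R$ contain each edge of $F$ independently with probability $q$. Let $P_e$ be the probability that $R$ contains a path of length at most $L$ between the ends of $e$, and let $\pi(R)$ be one such path. Define
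$$\varphi_e=\mathbb E_R\Big[1\{\pi(R)\text{ exists}\}\prod_{f\in\pi(R)}w_f\Big].$$
Then $\mathbb E\varphi_ey_e=P_e$. Two paths $\pi(R),\pi(R')$ contribute at most $(1+\nu)^{|\pi(R)\cap R'|}$ to the second moment. Hence $\mathbb E\varphi_e^2\le P_e(1+q\nu)^L$.

A graph with $2n$ edges has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $L$. So fewer than $2n$ edges of $R$ lie on no such cycle of $R$. Each $e$ is such an edge with probability at least $q(1-P_e)$. Therefore
$$\mathrm{Fit}_L(S)\ge1-\frac{2n}{qm}-q\nu L.$$
Take $q=n/(m\sqrt{\rho L})$. If this exceeds $1$, take $q=1$, for which $P_e=1$ and $\nu L\le8\sqrt{\rho L}$. ∎

### A.2 Proof of Theorem 2

Declare each pair of data points *open* independently with probability $\eta$, where $\eta/(1-\eta)=\lambda/m$. A *witness* for $e$ is a set $\alpha$ of at most $D$ open pairs such that $y_e\prod_{\{f,g\}\in\alpha}y_fy_g$, as a function of $\sigma$, depends only on $\sigma|_H$. The pairs of a minimal witness give linearly independent parities, so we may assume $D\le n$ when counting witnesses.

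**Lemma 2.** $\mathrm{Fit}_D(S)\le\frac1m\sum_e\Pr[e\text{ has a witness}]$.

*Proof.* By the definition of $\lambda$, the number $z=p-\sqrt{\lambda p(1-p)/m}$ also equals $p'+\sqrt{\lambda p'(1-p')/m}$. Set
$$\tilde A_{fg}=z+1\{fg\text{ open}\}\,(p_{fg}-z)/\eta.$$
Given $\sigma$, these entries are independent with mean $p_{fg}$ and variance $p_{fg}(1-p_{fg})$, like those of $A$. As $A$ is binary, we may take $\varphi_e$ multilinear. Then $\mathbb E\varphi_ey_e$ and $\mathbb E\varphi_e^2$ are unchanged when $\tilde A$ replaces $A$.

Given $\sigma|_H$ and the open pairs, $\varphi_e(\tilde A)$ is a linear combination of products of $y_fy_g$ over at most $D$ open pairs. Each is orthogonal to $y_e$ unless a witness exists. Cauchy–Schwarz finishes the proof. ∎

A *block* is a cycle of $F$, or a path of $F$ with both ends in $H$. A *diagram* consists of edge-disjoint blocks, a root edge in one of them, and a perfect matching of all their other edges. The matching must have at most $D$ pairs and must connect the blocks. A diagram with $j$ pairs has weight $(\mu/m)^j$, where $\mu=\lambda/(1-\lambda)$.

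**Lemma 3.** *The sum $\sum_e\Pr[e\text{ has a witness}]$ is at most $1+\mu$ times the total weight of all diagrams.*

*Proof.* View a minimal witness $\alpha$ as a graph on the data points, and let $O$ be its set of odd-degree points. It contains $|O|/2\le D$ edge-disjoint open paths that match up $O$.

The edge set $O\triangle\{e\}$ of $F$ has even degree outside $H$. It therefore splits into blocks: remove cycles until a forest remains, then repeatedly remove leaf-to-leaf paths. If $e\notin O$, take $e$ as the root. If $e\in O$, take its partner $e'$ as the root and set the pair $\{e,e'\}$ aside.

The matching connects the blocks. Otherwise, the open paths of the root's component, together with the path from $e$ to $e'$ in the second case, would form a smaller witness.

The probability that $j$ given pairs are joined by edge-disjoint open paths is at most $(\sum_{l\ge1}m^{l-1}\eta^l)^j\le(\mu/m)^j$. In the second case, the choice of $e$ and its extra pair contribute a factor $m\cdot\mu/m$. ∎

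*Proof of Theorem 2.* Write $\hat u=\hat u(S)$, and let $d_H(i)$ count the neighbors of $i$ in $H$. The $|H|$ largest values of $d_H$ are at most $d$ and sum to at most $2m\hat u$. The others are at most $2m\hat u/|H|$ and sum to at most $d|H|$. Hence $\sum_id_H(i)^2\le4dm\hat u$.

Identify $F$ with its adjacency matrix. For $r\ge2$, the number of path blocks with $r$ edges is at most
$$\tfrac12\,1_H^\top F^r1_H\le\tfrac12\,d^{r-2}\|F1_H\|^2\le2m\hat u\,d^{r-1}.$$
The final bound also holds for $r=1$. Each edge lies on at most $d^{r-2}$ cycles of length $r\ge3$. Let $N_r$ count blocks with $r$ edges, one of which is marked. For $0\le dx\le1/2$,
$$\Phi(x):=\frac1m\sum_rN_rx^{r-1}\le\frac{2\hat u}{(1-dx)^2}+\frac{dx^2}{1-dx}\le8\hat u+2dx^2.$$

In each diagram, choose matched pairs that form a spanning tree on the blocks. Mark the root edge, and in every other block mark the edge matched to its parent. Each unmarked edge either leads to a child block or is *loose*. If there are $2i$ loose edges, they can be matched in $(2i-1)!!\le i^i\le D^i$ ways. We may thus forget their matching and give each loose edge the weight $\omega=\sqrt{\mu D/m}$.

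Let $x_h$ be the total weight of the options at an unmarked edge, for subtrees of depth at most $h$. Then $x_0=\omega$ and $x_{h+1}\le\omega+\mu\Phi(x_h)$. Put $x=2(\omega+8\mu\hat u)$. For small $c$, the hypotheses give $dx\le1/2$ and $\mu dx\le1/4$, so
$$\omega+\mu\Phi(x)\le x/2+2\mu dx^2\le x.$$
By induction, $x_h\le x$ for all $h$, and the diagrams have total weight at most $m\Phi(x)$. Lemmas 2 and 3 now give
$$\mathrm{Fit}_D(S)\le(1+\mu)\big(8\hat u+16d\omega^2+1024\mu^2d\hat u^2\big)\le C(\hat u+\lambda dD/m).\qquad∎$$

### A.3 Proof of Theorem 3

Let $\mathcal X$ be a set of arrays $(X_{ef})_{e<f}$ with entries in $[-1,1]$ that contains $(y_ey_f)$ for every $\sigma$. Let $\hat X$ maximize $\sum(A_{ef}-\bar p)X_{ef}$ over $\mathcal X$. Then
$$\delta\sum_{e<f}(1-y_ey_f\hat X_{ef})\le2\Xi,\qquad\Xi=\sup_{X\in\mathcal X}\Big|\sum_{e<f}(A_{ef}-p_{ef})X_{ef}\Big|.$$
Given the label of a random point $f$, predict a sign of mean $\hat X_{ef}y_f$ at each $e\ne f$. This yields $1-\overline{\mathrm{Acc}}\le C\,\mathbb E\Xi/(\delta m^2)$. If $\mathcal X$ consists of the at most $2^n$ true arrays, (2) gives $\mathbb E\Xi\le C(m\sqrt{pn}+n)$. The first claim follows from (1).

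For the second, index matrices by $\ell$-subsets of the features. Let $M_e[I,I']=1$ if $I\triangle I'=e$, and $0$ otherwise. Put $\theta=2\ell(n-\ell)/(n(n-1))\ge\ell/n$. The unit vector $\psi$ with $\psi_I\propto\prod_{i\in I}\sigma_i$ satisfies $\psi^\top M_e\psi=\theta y_e$.

Let $\mathcal X$ consist of the arrays $\theta^{-2}\operatorname{tr}(Y(M_e\otimes M_f))$ that have entries in $[-1,1]$, where $Y\succeq0$ has trace $1$. The projection onto $\psi\otimes\psi$ gives the true array. This semidefinite program can be solved to negligible error in time $n^{O(\ell)}$.

The matrix $\sum_eM_e^2$ is diagonal with entries at most $\ell d$. Applying (2) to $\sum(A_{ef}-p_{ef})M_e\otimes M_f$ gives
$$\mathbb E\Xi\le C\theta^{-2}\big(\ell d\sqrt{p\ell\log n}+\ell\log n\big).$$
By (1) and $m=nd/2$, we get $1-\overline{\mathrm{Acc}}\le C(\sqrt\zeta+\zeta)$ for $\zeta=n\log n/(\lambda d\ell)$. The claim is trivial for $\zeta>1$. ∎

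### A.4 Proof of Theorem 4

**Lemma 4.** *Let $\Pr[\sigma]\propto\exp(\sigma^\top J\sigma/2)$, where $J$ is symmetric and $\|J\|\le1/8$. Let $Q(x)=\sum_{ij\in F}w_{ij}x_ix_j$ with $\|w\|_2=1$. For every integer $1\le b\le m$,*
$$\|Q(\sigma)-\mathbb EQ(\sigma)\|_{L^b}\le C\sqrt{mu_b}.$$

*Proof.* Put $\Sigma=J+I/4$ and draw $h\sim N(\Sigma\sigma,\Sigma)$. The joint density is proportional to $\exp(h^\top\sigma-h^\top\Sigma^{-1}h/2)$. Given $h$, the $\sigma_i$ are thus independent with means $\tanh h_i$. The negative log-density of $h$ has Hessian at least $\Sigma^{-1}-I\succeq I$.

Let $\gamma$ be an independent standard Gaussian vector, and set
$$x_i=\tanh h_i+2\tanh\gamma_i/\mathbb E|\tanh\gamma_1|.$$
In the convex order, any centered variable in $[-2,2]$ is dominated by a uniform $\pm2$, which is dominated by the second summand. Now $\mathbb EQ(x)=\mathbb EQ(\sigma)$, and $|Q-\mathbb EQ|^b$ is convex in each coordinate. Replacing coordinates one at a time, given $h$, shows that it suffices to prove the bound for $x$.

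The vector $x$ is centered, has bounded entries, and is an $O(1)$-Lipschitz function of $(h,\gamma)$. A law whose negative log-density has Hessian at least $I$ satisfies the Poincaré inequality with constant $1$ and the transport inequality $W_2^2\le2\,\mathrm{KL}$ (Bakry et al., 2014). The former gives $\mathbb Exx^\top\preceq CI$.

Suppose the event $Q(x)-\mathbb EQ\ge t$ has probability $\exp(-a)$. The transport inequality couples $x$ with a copy $x+\Delta$ conditioned on this event, so that $\mathbb E\|\Delta\|^2\le Ca$. Also $|\Delta_i|\le c_1$ for a constant $c_1$. If $B$ is the symmetric matrix with entries $w_{ij}$, then
$$t\le\mathbb E\,\Delta^\top Bx+\mathbb EQ(\Delta).$$
The first term is at most $C\sqrt a$, because $\|B\|_F^2=2$.

For the second, fix $\Delta$ and let $U$ contain each $i$ independently with probability $\Delta_i^2/c_1^2$. Cauchy–Schwarz and Lemma 1 give
$$Q(\Delta)^2\le\sum_{ij\in F}\Delta_i^2\Delta_j^2=c_1^4\,\mathbb E_U|F[U]|\le Cmu_b\big(1+\|\Delta\|^2/b\big)^2.$$
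Since $b\le mu_b$, we obtain $t\le C\sqrt{mu_b}\,(1+a/b)$. The same holds for $-Q$. So $|Q(x)-\mathbb EQ|$ exceeds $C\sqrt{mu_b}\,(1+z)$ with probability at most $2\exp(-bz)$. Integrating this tail proves the lemma. ∎

**Lemma 5.** *Let $R=\sqrt s\,y+g$ with $g\sim N(0,I_m)$, where $n\to\infty$, $d\ge\log n$ and $sd\to0$. Let $\mathcal W$ be a list of $\exp(O(b))$ unit vectors determined by $R$ and independent randomness, with $1\le b\le m$. Then*
$$\max_{w\in\mathcal W}\langle w,y\rangle\le(1+o_P(1))\sqrt{ms}+O_P(\sqrt{mu_b}).$$

*Proof.* The posterior of $\sigma$ has the form in Lemma 4, with $J_{ij}=\sqrt sR_{ij}$ on the edges of $F$. A symmetric matrix with independent standard Gaussians on these edges has expected norm $O(\sqrt d+\sqrt{\log n})$ (Bandeira & van Handel, 2016). Hence $\|J\|\le1/8$ with probability tending to $1$.

Let $\bar y=\mathbb E[y\mid R]$. On that event, Lemma 4 bounds the conditional expectation of $\max_w|\langle w,y-\bar y\rangle|$ by $|\mathcal W|^{1/b}C\sqrt{mu_b}$.

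It remains to bound $\|\bar y\|$. By Abbe & Boix-Adserà (2020, Theorem 3.6), $\mathbb E\bar y_e^2$ is at most the probability that the ends of $e$ are connected in bond percolation on $F$ with parameter $s'=\mathbb E\tanh^2(\sqrt sR_e)\le s(1+s)$. Summing over paths bounds this by $s'/(1-ds')=(1+o(1))s$. Thus
$$\mathbb E\|\bar y-\sqrt sR\|^2=\mathbb E\|\bar y\|^2-2ms+ms(1+s)=o(ms).$$
Finally, $\|R\|=(1+o_P(1))\sqrt m$. ∎

*Proof of Theorem 4.* As $u_b\to0$, we have $b\le mu_b=o(m)$. Choose $\Gamma\to\infty$ so slowly that $\Gamma u_b\to0$ and $\Gamma\lambda du_b\to0$. Put $\Lambda=\Gamma mu_b$ and $s=\lambda\Lambda/m$. Then $\Lambda\to\infty$, $\Lambda=o(m)$ and $sd\to0$.

By adding one query and orthogonalizing, we may assume that the queries $v_1,\dots,v_{T+1}$ are orthonormal and that their span contains $\hat y$. Let $a_t=\langle v_t,y\rangle$, and let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. Since $Z$ is symmetric, only the part $P_tZv_t$ of an answer is new.

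By rotational invariance, given $y$ and the past, the compression of $W$ to the range of $P_t$ is a fresh Gaussian matrix of the same kind. So $P_tZv_t$ has the law of $P_tr_t+\zeta_tv_t$, where
$$r_t=\sqrt{\lambda/m}\,a_ty+g_t$$
and $g_t\in\mathbb R^m$, $\zeta_t\in\mathbb R$ are fresh standard Gaussians.

Replace $a_t$ in this formula by the nearest nonzero multiple $\hat a_t$ of $1/m$. This costs at most $1/m^2$ in relative entropy per query, and hence $o(1)$ in total variation overall.

We generate the modified answers from the process $X_\tau=\tau y+B_\tau$, where $B$ is a Brownian motion in $\mathbb R^m$. Set
$$\tau_t=\frac\lambda m\sum_{i\le t}\hat a_i^2,\qquad r_t=\operatorname{sign}(\hat a_t)\,\frac{X_{\tau_t}-X_{\tau_{t-1}}}{\sqrt{\tau_t-\tau_{t-1}}}.$$
The Markov property, given $y$, shows that this has the required law.

Let $t^*$ be the first $t$ with $\tau_t>s$, or $T+1$ if there is none. Write $\hat a=(\hat a_1,\dots,\hat a_{t^*})$. The vectors $v_1,\dots,v_{t^*}$ are determined by $X|_{[0,s]}$, independent randomness, and a record containing $\hat a$ and the labels received. There are $\exp(O(b))$ possible records. Moreover, $X|_{[0,s]}$ is determined by $R=X_s/\sqrt s$ and an independent Brownian bridge.

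Lemma 5 therefore applies to $w=\sum_{t\le t^*}\hat a_tv_t/\|\hat a\|$, and gives
$$\|\hat a\|-1\le\langle w,y\rangle\le\big(\sqrt{\lambda_0}+o_P(1)\big)\sqrt\Lambda.$$
With probability tending to $1$ we thus have $\|\hat a\|^2<\Lambda$, which forces $t^*=T+1$. In that case $\langle\hat y,y\rangle\le\sqrt m(\sqrt\Lambda+1)=o(m)$. ∎

### A.5 Proof of Theorem 5

Let $g=2^{(\log N)^{1-\varepsilon/2}}$. By Manurangsi (2026, Theorem 1), under Almost-ETH no polynomial-time algorithm, given an $N$-vertex graph $G$ and $\kappa\ge2$, distinguishes the following cases.

- **Yes:** $G$ has a $\kappa$-clique.
- **No:** every $\kappa$ vertices span at most $\binom\kappa2/g$ edges.

That reduction is deterministic, so the statement also has a randomized version.

An *$r$-blow-up* replaces each vertex by $r$ copies and each edge by a complete bipartite graph. Put $r=N^{14}$, $t=N^3$ and $k=r\kappa$. Choose a prime $q$ with $k^2/\sqrt g\le tq^2\le16k^2/\sqrt g$. The incidence graph of points and nonvertical lines in $\mathbb F_q^2$ is $q$-regular, has $2q^2$ vertices, and has no 4-cycle. Let $F$ be the disjoint union of its $t$-blow-up and the $r$-blow-up of $G$.

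Since $g\le N$, we have $tq\ge rN$. Therefore
$$d=tq,\qquad n=\Theta(k^2/\sqrt g),\qquad m\ge nd/3,\qquad m/d^2\ge q\ge k^{7/8}.$$
For large $N$, it follows that $k'\le g^{1/5}k$, that $n^{0.4}\lceil\log m\rceil\le k$, and that $d^2n^{0.4}=o(m)$.

In the Yes case, some $k$ vertices span at least $k^2/4$ edges. A spanning forest of them has $\rho=O(g^{-1/2})=o(1/\log n)$, so $(F,k)$ is solvable.

In the No case, consider any $k$ vertices of $F$, and let $x_i$ be the fraction of the copies of $i\in G$ among them. Let $U$ contain each $i$ independently with probability $x_i$. Averaging gives $|G[U]|\le\big(\binom\kappa2+\binom{|U|}2\big)/g$. As $\sum_ix_i\le\kappa$, these vertices span $r^2\,\mathbb E|G[U]|\le k^2/g$ edges in the blow-up of $G$.

A graph on $k$ vertices with no 4-cycle has at most $k^{3/2}$ edges, so the other part contributes at most $t^2k^{3/2}\le k^2/g$. Averaging again, any $j\ge k$ vertices span at most $4j^2/g$ edges. Both $\hat u(S)$, for $|S|\le k'$, and $u_{2k'}$ count edges on at most $4k'$ vertices. They are therefore at most
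$$\tau=64k^2g^{-3/5}/m,\qquad\text{where}\quad d\tau=O(g^{-1/10})\to0.$$

For (a), run the algorithm and answer Yes exactly when $\hat u(S)>\tau$. This is correct in the No case. It is also correct in the Yes case, since $\hat u(S)\le\tau$ would give $\mathrm{Fit}_{n^{0.4}}(S)=o(1)$ by Theorem 2.

For (b), sample $\sigma$ and $Z$ to polynomial precision, and estimate the pipeline's accuracy by repeated runs. It is at least $\varepsilon$ in the Yes case, and $o(1)$ in the No case by Theorem 4. ∎

## B Limitations

- The lower bounds concern two classes of learners, not all polynomial-time algorithms. For example, when $p'=0$ the edges of $A$ are exact parity equations, and low-degree polynomials do not capture Gaussian elimination.
- Theorem 2 treats the original random graph but a selection made from the features alone. Theorem 4 treats arbitrary selection but Gaussian edge weights.
- The upper and lower thresholds differ by a factor of order $nd/m$, so they match only for nearly regular feature graphs. The low-degree upper bound loses a further factor $\log n$.
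- When $mp$ is bounded, a constant-factor window between $\lambda=1$ and the Kesten–Stigum threshold is not covered.
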